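# BALTIC: An Optimal Deterministic Algorithm for Convex–Non-concave Min-Max Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A min-max problem that is convex in the minimizing variable and merely Lipschitz in the maximizing variable combines two classical tasks. At accuracy $\varepsilon$, high-dimensional convex minimization costs $\varepsilon^{-2}$ first-order queries, and global maximization over $[0,1]^{d_y}$ costs $\varepsilon^{-d_y}$. The deterministic guarantees available in this regime, including that of the recent algorithm EXOTIC, multiply the cost of search by the cost of convex minimization.

We prove that the deterministic complexity of the problem is $\Theta(\varepsilon^{-(d_y+1)})$, with no logarithmic gap. For an arbitrary compact metric space with covering numbers $N(\cdot)$, it is $\Theta(N(\Theta(\varepsilon))/\varepsilon+\varepsilon^{-2})$. The upper bound is attained by BALTIC, a balanced, tree-based, incremental and certified algorithm, which returns both the minimax value and a minimizer.

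BALTIC also adapts to the instance. Where EXOTIC with a subgradient solver has optimality gap $\tilde O(n^{-1/(d+2)})$, with $d$ its near-optimality dimension, BALTIC has gap $\tilde O(n^{-1/\max\{d+1,2\}})$. Finally, we show that no such worst-case improvement exists for non-convex–concave problems: on the same class of functions, the max-min value costs $\Theta(\varepsilon^{-(d_y+2)})$ queries.

## 1. Introduction

We study the global solution of
$$\min_{x\in X}\max_{y\in Y}f(x,y),$$
where $f$ is convex in $x$ and need not be concave in $y$. Robust convex optimization and Chebyshev approximation lead to problems of this form. Much of the theory beyond the convex–concave case concerns stationary points, for which sharp bounds are now available [16, 18]. Such points can be far from optimal.

For global solutions, three approaches are relevant. We describe them for $Y=[0,1]^{d_y}$ and a decision variable of large dimension $d_x$.

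- **(R1)** Discretizing $Y$ and running the subgradient method costs $O(\varepsilon^{-(d_y+2)})$ queries. This is the best deterministic bound independent of $d_x$ that we know of.
- **(R2)** Maheshwari, Pimpalkhare and Chatterjee [13], building on [8], rewrite the problem as a maximization over $Y^{d_x+1}$. Their deterministic algorithm EXOTIC combines optimistic tree search [4, 14] with an inner convex solver. With the subgradient solver, its guarantee is $\tilde O(\varepsilon^{-(d+2)})$ solver iterations, where $d$ is the near-optimality dimension of the lifted problem. It computes the value, but need not recover a minimizer.
- **(R3)** Randomized methods minimize a maximum of $N$ Lipschitz convex functions with $\tilde O(N\varepsilon^{-2/3}+\varepsilon^{-2})$ queries [1, 5]. See also the sampling method of [9].

In (R1) and (R2), the exponents of search and convex minimization add. We determine how much of this cost a deterministic algorithm must pay. There are four contributions.

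**(A)** The *first contribution* is a deterministic algorithm that uses $O(N(\varepsilon/24)/\varepsilon+\varepsilon^{-2})$ queries (Theorem 3.4). It generates one sequence of points and evaluates each point against at most one cell of $Y$. A feedback term forces all cells to see nearly the same average point. All cells then share a single budget of $O(\varepsilon^{-2})$ additional subgradient steps.

Several ingredients have precedents. Bounded multipliers give $1/K$ consensus after $K$ rounds in primal–dual methods [6]. Communication sliding [11] separates $\varepsilon^{-1}$ rounds from $\varepsilon^{-2}$ subgradient steps, but charges the latter to every component. We also use virtual queues [19], a level method [12], and extra attention to troublesome constraints in the spirit of Clarkson [7].

**(B)** The *second contribution* is a matching lower bound for every compact metric space $Y$ (Theorem 4.1). We start from the chain construction and round-based adversary of Woodworth and Srebro [17]. Their functions can differ by a constant, so Lipschitz continuity prevents placing them at points of $Y$ that are $O(\varepsilon)$ apart. We build an equally hard family whose members are all within $O(\varepsilon)$ of one convex function. The complexity on the cube is therefore
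$$\Theta\big(\varepsilon^{-(d_y+1)}\big).$$
We also obtain the exact order under higher smoothness in $y$ (Theorem 4.4).

**(C)** The *third contribution* is an instance-dependent guarantee (Theorem 3.6 and Proposition 3.7). It replaces the exponent $d+2$ in (R2) by $\max\{d+1,2\}$, without knowledge of $d$. As in certified Lipschitz optimization [2], the algorithm knows the Lipschitz constants and certifies its own accuracy.

**(D)** The *fourth contribution* separates the two problem classes treated together in [13]. For non-convex–concave problems, the product of the two costs is unavoidable for deterministic algorithms (Theorem 4.5).

**Notations.** We write $[n:m]=\{n,\dots,m\}$ and $t_+=\max\{t,0\}$. Norms are Euclidean for vectors and Frobenius for matrices. The projection onto $X$ is $\Pi_X$. The least number of closed balls of radius $r$ that cover $Y$ is $N(r)$.

## 2. Formulation of Convex–Non-concave Minimax Optimization

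The problem is to compute
$$v^*:=\min_{x\in X}\Phi(x),\qquad \Phi(x):=\max_{y\in Y}f(x,y),\tag{2.1}$$
under the following conditions:

- (i) $X$ is a nonempty closed convex subset of the unit ball of $\mathbb R^{d_x}$, and $(Y,\operatorname{dist})$ is a nonempty compact metric space;
- (ii) $f:\mathbb R^{d_x}\times Y\to\mathbb R$ is continuous, each $f(\cdot,y)$ is convex, and its subgradients at points of $X$ have norm at most $1$;
- (iii) $f(x,\cdot)$ is $1$-Lipschitz for every $x\in X$.

Other radii and Lipschitz constants reduce to these by scaling. Hölder continuity of order $\alpha<1$ is covered by the metric $\operatorname{dist}^\alpha$. We fix a minimizer $x^*$ of $\Phi$.

A *query* at $(x,y)\in X\times Y$ returns $f(x,y)$ and some $g\in\partial_xf(x,y)$. Equivalently, it returns the *cut*
$$a(\cdot)=f(x,y)+\langle g,\cdot-x\rangle\le f(\cdot,y).$$
Our upper bounds hold for any choice of subgradients. Our lower bounds hold for every *local* oracle, meaning one that gives the same answer to two functions that agree near $(x,y)$. Derivatives in $y$ therefore do not help.

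The *deterministic complexity* is the least number of queries with which a deterministic algorithm, given $X$, $Y$ and $\varepsilon$, can find $v^*$ within $\varepsilon$. The worst case is taken over $d_x$, $X$ and $f$.

The algorithm accesses $Y$ through the following structure.

**Definition 2.1.** A *$\delta$-forest* is a finite rooted forest in which each node $c$ has a cell $Y_c\subset Y$, a representative $y_c\in Y_c$ and a number $r_c\in[0,1]$, such that:

- the root cells cover $Y$, and the cells of the children of an internal node cover its cell;
- at an internal node, $\operatorname{dist}(y,y_c)\le r_c$ for all $y\in Y_c$;
- at a terminal node, $r_c=0$ and $\operatorname{dist}(y,y_c)\le\delta$ for all $y\in Y_c$.

We write $N_0$ for the number of roots, $b$ for the largest number of children, and $H$ for the largest number of nodes on a path from a root to a terminal node.

To *probe* $c$ at $x$ is to query $(x,y_c)$. The resulting cut satisfies
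$$f(x,y)\le a(x)+r_c+\delta\qquad\text{for all }y\in Y_c.\tag{2.2}$$

We use two families of forests.

- The *flat* $\delta$-forest consists of $N(\delta)$ terminal roots given by a minimal cover. It has $b=0$ and $H=1$.
- For $Y\subset\mathbb R^{d_y}$, the *dyadic* $\delta$-forest consists of the nonempty intersections of $Y$ with nested grid cubes of diameter $2^{-h}$, for $0\le h\le\lceil\log_2(1/\delta)\rceil$. Internal nodes at depth $h$ have $r_c=2^{-h}$.

## 3. Algorithm

Suppose that we want a point with $\Phi(x)\le \ell+O(\delta)$ for a given level $\ell$. An incremental method can ensure that each cell sees a small *average value* along the points at which it is probed. By convexity, the average of those points is good for that cell. The difficulty is that different cells see different averages. We first construct a step that keeps these averages together.

### 3.1. The balanced step BAL

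The state consists of a point $z\in\mathbb R^{d_x}$, a unit vector $V\in\mathbb R^I$ and a matrix $\Xi\in\mathbb R^{d_x\times I}$, where $I$ is a finite set. Given another unit vector $V'$, the step $\mathsf{BAL}(V')$ computes
$$\eta=V'-V,\qquad x=\Pi_X\left(\frac{z-\Xi\eta}{1+\|\eta\|^2/2}\right).\tag{3.1}$$
It replaces $(z,V,\Xi)$ by $(x,V',\Xi+x\eta^\top)$ and returns $x$. It makes no query.

**Proposition 3.1.** *For every $u\in X$, the step $\mathsf{BAL}$ does not increase*
$$\|z-u\|^2+\|\Xi-uV^\top\|^2.$$

Appendix A contains the proof. In our application, a coordinate of $V$ measures the weight given to a cell minus the weight given to a common clock. The corresponding column of $\Xi$ is then a multiple of the difference between two weighted sums of points.

### 3.2. Algorithmic Apparatus

The main subroutine, $\mathsf{TEST}$, takes a $\delta$-forest with $\delta\le1$, a level $\ell$ and an integer $m\ge1$. Set
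$$M=N_0+12bm,\quad J=\lfloor\log_4M\rfloor,\quad K=\lceil43H/\delta\rceil,\quad \kappa_j=\frac{8^j}{2M},\quad\theta_j=10\cdot2^{-j/2}.$$
Let $\omega_c=1$ at terminal nodes and $\omega_c=1/m$ at internal nodes.

**Node variables.** Each node has a queue $q_c$, a charge $\chi_c$ and a rank $j_c$. The queue records accumulated violation of the level. The queue and the charge together determine when the node is split. An active node of rank $j$ is visited $2^j$ times per pass.

**Balancing variables.** For each node $c$ and each $j\in[0:J]$, we keep a discrepancy $D_{c,j}$. The set $I$ consists of these pairs and one extra index $0$. Define the unit vector $V(D)$ by
$$V(D)_{c,j}=\sqrt{\kappa_j}\,D_{c,j},\qquad V(D)_0=\Big(1-\sum_{c,j}\kappa_jD_{c,j}^2\Big)^{1/2}.\tag{3.2}$$
Let $\lambda_{c,j}$ denote column $(c,j)$ of $\Xi$ divided by $\sqrt{\kappa_j}$.

**Aborting.** Let $n_j$ count the nodes that have so far been active with rank $j$. Call a probe *incomplete* if it leaves $D_{c,j_c}<0$. The subroutine aborts as soon as one of the following occurs:

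- (a) $n_j>M4^{-j}$ for some $j\ge0$;
- (b) $q_c>4$ for some $c$;
- (c) there have been more than $11/\delta^2$ incomplete probes.

---

**Algorithm 1: $\mathsf{TEST}$**

1. Set $z$, $\Xi$, $D$ and all $q_c,\chi_c,j_c$ to zero. Set $V=V(D)$ and activate the roots.
2. Perform $K$ passes. A pass consists of $2^J$ repetitions of steps 2.1–2.2, followed by step 2.3.
   - **2.1 (Clock.)** Subtract $2^{-J}$ from $D_{c,j_c}$ for every active $c$. Call $\mathsf{BAL}(V(D))$ and record its output as a *clock point*.
   - **2.2 (Visits.)** Take in turn each active $c$ with $D_{c,j_c}=-2^{-j_c}$.
     - While $D_{c,j_c}<0$:
       - set $\tau=\min\{-D_{c,j_c},\ \delta/(\omega_cq_c)\}$, where $\delta/0=\infty$;
       - add $\tau$ to $D_{c,j_c}$ and set $x=\mathsf{BAL}(V(D))$;
       - probe $c$ at $x$, obtaining a cut $a$ with slope $g$;
       - set $q_c\leftarrow\big(q_c+\tau(a(x)+r_c-\ell-\delta)\big)_+$;
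       - with the new $q_c$, set $z\leftarrow x-\tau\omega_cq_c\,g$ and $\chi_c\leftarrow\chi_c+2\tau r_cq_c$.
     - After the loop, if $\|\lambda_{c,j_c}\|>\theta_{j_c}$, *promote* $c$ by increasing $j_c$ by one.
   - **2.3 (Splits.)** Deactivate every active internal node with $q_c^2+\chi_c\ge1$, and activate its children.
3. Return the average $\bar x$ of all clock points.

---

The outer algorithm keeps a point $\hat x$ and an upper bound $\overline v\ge\Phi(\hat x)$. It also keeps the lower bound
$$\underline v:=\min_{x\in X}\max_a a(x)\le v^*,$$
where $a$ ranges over all cuts obtained so far. Updating $\underline v$ requires no query.

---

**Algorithm 2: BALTIC (BALanced, Tree-based, Incremental, Certified)**

1. Choose $\hat x\in X$ and probe every root of the $1$-forest at $\hat x$. Let $\overline v$ be the largest observed value plus $1$.
2. While $\overline v-\underline v>\varepsilon$, perform the following *stage*.
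   - Fix $\Delta=\overline v-\underline v$, $\ell=\overline v-\Delta/4$ and $\delta=\Delta/24$. Take the $\delta$-forest and set $m=N_0+\lceil1/(H\delta)\rceil$.
   - Run $\mathsf{TEST}$ and update $\underline v$.
   - If the run returns $\bar x$, set $\hat x=\bar x$ and $\overline v=\ell+3\delta$, and end the stage.
   - If it aborts and $\underline v>\overline v-\Delta/2$, end the stage.
   - Otherwise, double $m$ and repeat the run.
3. Return $\hat x$, $\underline v$ and $\overline v$.

---

### 3.3. Analysis

The first result holds whether or not the level $\ell$ is feasible.

**Proposition 3.2.** *Algorithm 1 is well defined and makes at most $2MK+11\delta^{-2}+1$ probes. If it returns $\bar x$, then $\Phi(\bar x)\le\ell+3\delta$.*

The second gives a condition that rules out aborting.

**Proposition 3.3.** *Consider a run of Algorithm 1. Suppose that there are $u\in X$ and a set $\mathcal C$ of at most $m$ internal nodes such that each cut $a$ obtained in the run, at a node $c$, satisfies*
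$$a(u)\le\ell\quad\text{if }c\in\mathcal C,\qquad a(u)\le\ell-2r_c\quad\text{if }c\notin\mathcal C.\tag{3.3}$$
*Then the run does not abort.*

These are proved in Appendices B and C. Together they give the worst-case guarantee.

**Theorem 3.4.** *Let $0<\varepsilon\le1$. With flat forests, BALTIC returns*
$$\underline v\le v^*\le\Phi(\hat x)\le\overline v\le\underline v+\varepsilon\tag{3.4}$$
*after at most*
$$C\left(\frac{N(\varepsilon/24)}{\varepsilon}+\frac1{\varepsilon^2}\right)$$
*queries, where $C$ is an absolute constant.*

With dyadic forests, the cost is governed by the nearly active set
$$A(r):=\{y\in Y:f(x^*,y)\ge v^*-r\}.$$

**Assumption 3.5.** The set $Y$ lies in $\mathbb R^{d_y}$, with the Euclidean metric. There are $C_0>0$ and $d\ge0$ such that, for every $r\in(0,1]$, the set $A(r)$ is covered by at most $C_0r^{-d}$ balls of radius $r$.

**Theorem 3.6.** *Under Assumption 3.5, BALTIC with dyadic forests attains (3.4) after*
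$$O\big(\varepsilon^{-(d+1)}\log(2/\varepsilon)+\varepsilon^{-2}\big)$$
*queries. The implied constant depends only on $Y$, $d_y$, $C_0$ and $d$. The algorithm uses neither $C_0$ nor $d$.*

Appendix D proves both theorems.

### 3.4. Sufficient conditions for Assumption 3.5

The reformulation in [13, Proposition 2.1] states that $v^*=\max_{w\in W}G(w)$, where
$$W=Y^{d_x+1},\qquad G(y_0,\dots,y_{d_x})=\min_{x\in X}\max_if(x,y_i).$$
The next result shows that the near-optimality dimension of $G$ is an admissible exponent in Assumption 3.5.

**Proposition 3.7.** *Let $Y\subset\mathbb R^{d_y}$, $\alpha,\nu,C>0$ and $\rho\in(0,1)$. Suppose that $W$ has a hierarchical partition such that, at every depth $h\ge0$, all cells have diameter at most $\alpha\rho^h$, and at most $C\rho^{-dh}$ cells meet $\{G\ge v^*-2\nu\rho^h\}$. Then Assumption 3.5 holds with the same $d$.*

The proof is in Appendix E.

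**Remark 3.8.** In this setting, the guarantee of [13] with its subgradient solver is a gap of $\tilde O(n^{-1/(d+2)})$ after $n$ solver iterations. Theorem 3.6 gives $\tilde O(n^{-1/\max\{d+1,2\}})$ after $n$ queries, together with a minimizer and a certificate. The comparison has two limits. BALTIC needs the Lipschitz constant in $y$, whereas EXOTIC does not. Also, [13] proves a faster rate for linearly convergent inner solvers, whose existence is not implied by (i)–(iii).

## 4. Hard Instances

Throughout this section, $X$ is the unit ball and $0<\varepsilon\le1/12$.

### 4.1. Convex–non-concave problems

**Theorem 4.1.** *Let $d_x\ge C\varepsilon^{-3}\log(N(\varepsilon)/\varepsilon)$ for a sufficiently large absolute constant $C$. Consider a deterministic algorithm with a local oracle that finds $v^*$ within $\varepsilon$ for all $f$ satisfying (ii)–(iii). On some such $f$, it makes at least*
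$$\frac1{72}\left(\frac{N(48\varepsilon)}{\varepsilon}+\frac1{\varepsilon^2}\right)$$
*queries. The same bound holds for finding $\hat x\in X$ with $\Phi(\hat x)\le v^*+\varepsilon$.*

Appendix F gives the construction.

**Corollary 4.2.** *For $Y=[0,1]^{d_y}$ with fixed $d_y\ge1$, the deterministic complexity of (2.1) is $\Theta(\varepsilon^{-(d_y+1)})$. For the maximum of $N$ convex $1$-Lipschitz functions, it is $\Theta(N/\varepsilon+\varepsilon^{-2})$.*

Both statements follow from Theorems 3.4 and 4.1. For the second, take $N$ points at sufficiently large mutual distances.

**Remark 4.3.** A scalar non-concave variable thus changes the complexity of convex minimization by only a constant factor. For $d_y\ge2$, comparison with (R3) shows that randomization saves a power of $1/\varepsilon$. Some restriction on $d_x$ in Theorem 4.1 is necessary, since cutting-plane methods need only $O(d_x\log(1/\varepsilon))$ passes over a net [15]. We do not determine the complexity in intermediate dimensions.

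Higher smoothness reduces the cost of search, but the factor $1/\varepsilon$ remains.

**Theorem 4.4.** *Fix $Y=[0,1]^{d_y}$ and an integer $s\ge2$. Replace (iii) by the condition that, for $x\in X$, the function $f(x,\cdot)$ is $C^s$ and its partial derivatives of order $s$ are bounded by $1$. As $\varepsilon\to0$, the deterministic complexity is*
$$\Theta\big(\varepsilon^{-(d_y/s+1)}+\varepsilon^{-2}\big).$$

See Appendix G for the proof.

### 4.2. Non-convex–concave problems

After a change of sign, a non-convex–concave problem asks for $\max_{y\in Y}\min_{x\in X}f(x,y)$, with $f$ as in Section 2.

**Theorem 4.5.** *The max-min value can be found within $\varepsilon$ using $O(N(\varepsilon/2)/\varepsilon^2)$ queries. If $d_x\ge\varepsilon^{-2}$, every deterministic algorithm with a local oracle needs at least $N(24\varepsilon)/(30\varepsilon^2)$ queries in the worst case. On $[0,1]^{d_y}$, the complexity is therefore $\Theta(\varepsilon^{-(d_y+2)})$.*

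This is also proved in Appendix F.

## Appendix A. Proof of Proposition 3.1

Since $V$ and $V'$ are unit vectors, $V^\top\eta=-\|\eta\|^2/2$. The new matrix $\Xi'$ satisfies
$$\Xi'-uV'^\top=(\Xi-uV^\top)+(x-u)\eta^\top.$$
Hence
$$\begin{aligned}
\|\Xi'-uV'^\top\|^2-\|\Xi-uV^\top\|^2
&=2\big\langle\Xi\eta+\tfrac12\|\eta\|^2u,\ x-u\big\rangle+\|\eta\|^2\|x-u\|^2\\
&=2\big\langle\Xi\eta+\tfrac12\|\eta\|^2x,\ x-u\big\rangle.
\end{aligned}$$
The optimality condition for the projection in (3.1) gives
$$\big\langle(1+\tfrac12\|\eta\|^2)x-z+\Xi\eta,\ x-u\big\rangle\le0.$$
The difference above is therefore at most
$$2\langle z-x,x-u\rangle=\|z-u\|^2-\|x-u\|^2-\|z-x\|^2.$$
Rearranging proves the claim. ∎

## Appendix B. Proof of Proposition 3.2

**The schedule.** Give each clock step mass $2^{-J}$ and each probe mass $\tau$. Let *time* be the total clock mass so far. Rule (a) ensures that no step is executed with a rank above $J$.

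Nodes are activated at integer times. By induction, a node enters rank $j$ at a multiple of $2^{-j}$ and is visited at each later multiple while it remains active with that rank. Its life in rank $j$ thus consists of *periods*. Each period has clock mass $2^{-j}$ and ends with a visit of the same mass. This gives three facts.

- **(F1)** At all times, $|D_{c,j}|\le2^{-j}$.
- **(F2)** Each active node receives probe mass $1$ per pass, and $D=0$ at the end of each pass.
- **(F3)** After $c$ is promoted from rank $j$, $D_{c,j}$ stays zero and $\lambda_{c,j}$ stays constant.

By (F1) and rule (a),
$$\sum_{c,j}\kappa_jD_{c,j}^2\le\sum_{j\ge0}M4^{-j}\cdot\frac{8^j}{2M}\cdot4^{-j}=1,$$
so (3.2) is well defined.

**The number of probes.** A pass contains at most $\sum_j2^jM4^{-j}\le2M$ visits. Every probe except the one completing a visit is incomplete. Rule (c) gives the stated bound.

**The output.** Suppose that the run returns. Fix $y\in Y$ and a path $\mathcal P$ from a root to a terminal node, all of whose cells contain $y$. During each pass, exactly one node of $\mathcal P$ is active. By (F2), the probes of nodes of $\mathcal P$ have total mass $K$. Let
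$$\tilde x=\frac1K\sum_{t\text{ probing }\mathcal P}\tau_tx_t\in X,$$
where $x_t$, $\tau_t$ and $a_t$ denote the point, mass and cut of probe $t$.

For each node $c$, the queue update and rule (b) give
$$\sum_{t\text{ probing }c}\tau_t\big(a_t(x_t)+r_c-\ell-\delta\big)\le q_c\le4.$$
Summing over $\mathcal P$, and using (2.2) and convexity, we obtain
$$f(\tilde x,y)\le\ell+2\delta+4H/K.\tag{B.1}$$

Each call to $\mathsf{BAL}$ adds to $\lambda_{c,j}$ its output multiplied by the change in $D_{c,j}$. Each clock step affects exactly one pair $(c,j)$ with $c\in\mathcal P$. Therefore
$$K(\tilde x-\bar x)=\sum_{c\in\mathcal P}\sum_j\lambda_{c,j}.\tag{B.2}$$
At the start of every period of $c$ in rank $j$, we have $\|\lambda_{c,j}\|\le\theta_j$. During the period, this vector changes by at most $2\cdot2^{-j}$ in norm, because $X$ lies in the unit ball. At the end of the run, it follows that
$$\sum_j\|\lambda_{c,j}\|\le\frac{10}{1-2^{-1/2}}+4<39.$$
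Thus $\|\tilde x-\bar x\|\le39H/K$. With (B.1), this yields
$$f(\bar x,y)\le\ell+2\delta+43H/K\le\ell+3\delta.$$
Since $y$ was arbitrary, the proof is complete. ∎

## Appendix C. Proof of Proposition 3.3

All estimates below hold at every moment of the run, including a moment at which it might abort. Define
$$E=\|z-u\|^2+\|\Xi-uV^\top\|^2+\sum_c\omega_cq_c^2,$$
where the sum includes deactivated nodes. Initially $E=2\|u\|^2\le2$. Calls to $\mathsf{BAL}$ do not increase $E$, by Proposition 3.1. Promotions and splits leave it unchanged.

**One probe.** Consider a probe of $c$ at $x$. Let $q$ and $q'$ be the old and new queue values, and put
$$e=a(x)+r_c-\ell-\delta,\qquad p=\tau\omega_cq,\qquad p'=\tau\omega_cq'.$$
The choice of $\tau$ gives $p\le\delta$, with equality if the probe is incomplete.

Since $q'=(q+\tau e)_+$, we have $q'^2-q^2=2q'\tau e-(q'-q)^2$. Since $\tau,\omega_c\le1$, this implies
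$$\omega_c(q'^2-q^2)\le2p'e-(p'-p)^2.$$
The update $z=x-p'g$ gives
$$\|z-u\|^2-\|x-u\|^2\le2p'\big(a(u)-a(x)\big)+p'^2.$$
Adding the two inequalities, the change in $E$ is at most
$$2p'\big(a(u)+r_c-\ell\big)-2p'(\delta-p)-p^2\le2p'\big(a(u)+r_c-\ell\big)-p^2.\tag{C.1}$$

We bound the first term on the right using (3.3). At a terminal node it is nonpositive. At an internal node, $2p'r_c$ equals the increment of $\chi_c/m$. The term is at most this increment if $c\in\mathcal C$, and at most its negative otherwise. Summing (C.1) over the probes so far gives
$$E+\sum_tp_t^2+\frac1m\sum_{c\notin\mathcal C}\chi_c\le2+\frac1m\sum_{c\in\mathcal C}\chi_c.$$

**Internal nodes.** We have $a(x)\le a(u)+2\le\ell+2$, so $e\le3$. An active internal node starts each pass with $q_c<1$ and $\chi_c<1$, and receives mass at most $1$ during that pass. Hence every internal node satisfies $q_c\le4$ and $\chi_c\le1+2\cdot4=9$ at all times. Since $|\mathcal C|\le m$,
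$$E+\sum_tp_t^2+\frac1m\sum_{c\notin\mathcal C}\chi_c\le11.\tag{C.2}$$

**Rules (b) and (c).** At terminal nodes, (C.2) gives $q_c\le\sqrt{11}<4$. Internal nodes were treated above, so (b) cannot occur. Each incomplete probe contributes $\delta^2$ to (C.2), so (c) cannot occur.

**Rule (a).** A split node outside $\mathcal C$ contributes $(q_c^2+\chi_c)/m\ge1/m$ to (C.2). There are thus at most $11m$ such nodes, and at most $12m$ split nodes in total. It follows that $n_0\le N_0+12bm=M$.

By (F3), a node promoted from rank $j$ permanently contributes at least $\kappa_j\theta_j^2$ to $\|\Xi-uV^\top\|^2$. Consequently,
$$n_{j+1}\le\frac{11}{\kappa_j\theta_j^2}=0.22\,M4^{-j}<M4^{-(j+1)}.$$
So (a) cannot occur either. ∎

## Appendix D. Proof of Main Results

### D.1. The length of a stage

**Lemma D.1.** *In a stage of Algorithm 2, let $\mathcal C$ be the set of internal nodes with $f(x^*,y_c)>v^*-4r_c$. The stage ends no later than the first run with $m\ge|\mathcal C|$.*

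*Proof.* Suppose that such a run aborts and that afterwards $\underline v\le\overline v-\Delta/2$. Then some $x'\in X$ satisfies $a(x')\le\overline v-\Delta/2$ for all cuts obtained so far. Put $u=(x'+x^*)/2$. Since $v^*\le\overline v$, a cut obtained at $c$ satisfies
$$a(u)\le\tfrac12(\overline v-\Delta/2)+\tfrac12f(x^*,y_c)\le\ell-\tfrac12\big(v^*-f(x^*,y_c)\big).$$
This is always at most $\ell$. For an internal node outside $\mathcal C$, it is at most $\ell-2r_c$. Thus (3.3) holds, contradicting Proposition 3.3. ∎

After initialization, $\Phi(\hat x)\le\overline v$. The cut with the largest observed value is at least $\overline v-3$ on $X$, so the initial gap is at most $3$. Proposition 3.2 preserves the inequality $\Phi(\hat x)\le\overline v$.

Each stage either lowers $\overline v$ by $\Delta/8$ or leaves a gap below $\Delta/2$. Algorithm 2 therefore terminates with (3.4). The successive values of $\delta$ satisfy
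$$\varepsilon/24<\delta_i\le1/8,\qquad\delta_{i+1}\le\tfrac78\delta_i.\tag{D.1}$$

### D.2. Proof of Theorem 3.4

A flat forest has no internal nodes. By Lemma D.1, each stage consists of one run, with $M=N(\delta)$ and $H=1$. By Proposition 3.2, it costs $O(N(\delta)/\delta+\delta^{-2})$ queries. We have $N(\delta)\le N(\varepsilon/24)$, and the powers of $1/\delta$ sum geometrically by (D.1). Initialization costs $N(1)\le N(\varepsilon/24)$ queries. ∎

### D.3. Proof of Theorem 3.6

Throughout a stage, $m\ge N_0+1/(H\delta)$. By Proposition 3.2, a run therefore costs $O(bmH/\delta)$ queries. Since $m$ doubles, Lemma D.1 bounds the cost of the stage by
$$O\big(b(N_0+|\mathcal C|)H/\delta+b/\delta^2\big).$$
Here $b\le2^{d_y}$ and $H=O(\log(1/\delta))$, while $N_0$ does not depend on $\delta$.

A node of $\mathcal C$ at depth $h$ has its representative in $A(4\cdot2^{-h})$. A ball of radius $4\cdot2^{-h}$ meets a bounded number of grid cubes of diameter $2^{-h}$. Assumption 3.5 thus allows $O(2^{dh})$ such nodes for $h\ge2$. The first two depths contain $O(1)$ nodes.

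If $d>0$, we obtain $|\mathcal C|=O(\delta^{-d})$, and summing over (D.1) proves the theorem. If $d=0$, the assumption also holds with $d=1/2$, which gives $O(\varepsilon^{-2})$. ∎

## Appendix E. Proof of Proposition 3.7

**Lemma E.1.** *For every $y\in Y$, there is $w\in W$ with first coordinate $y$ and $G(w)\ge f(x^*,y)$.*

*Proof.* We use the subdifferential formula for a continuous family of finite convex functions over a compact index set [10, Theorem D.4.4.2]:
$$\partial\Phi(x^*)=\operatorname{conv}\bigcup_{y'\in A(0)}\partial_xf(x^*,y').$$
By optimality, some $\zeta\in\partial\Phi(x^*)$ satisfies $\langle\zeta,x-x^*\rangle\ge0$ on $X$. Thus $\zeta$ lies in a polytope $Q=\operatorname{conv}\{g_i\}$, where $g_i\in\partial_xf(x^*,y_i)$ and $y_i\in A(0)$.

Take $g\in\partial_xf(x^*,y)$. We claim that $\zeta$ is a convex combination of $g$ and at most $d_x$ of the $g_i$. This is clear if $g=\zeta$. Otherwise, let $\zeta'$ be the last point of $Q$ on the ray from $g$ through $\zeta$. It is not interior to $Q$, so it lies in a supporting hyperplane. By Carathéodory's theorem in that hyperplane, $\zeta'$ is a convex combination of at most $d_x$ of the $g_i$. Since $\zeta$ lies between $g$ and $\zeta'$, the claim follows.

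Form $w$ from $y$ and the selected $y_i$, repeating entries if necessary. Average their subgradient inequalities with the weights just found. For every $x\in X$, the maximum of $f(x,\cdot)$ over the entries of $w$ is then at least
$$f(x^*,y)+\langle\zeta,x-x^*\rangle\ge f(x^*,y).\qquad∎$$

For $r\le2\nu$, choose $h$ with $2\nu\rho^{h+1}<r\le2\nu\rho^h$. By Lemma E.1, $A(r)$ is covered by the first-coordinate projections of at most $C\rho^{-dh}\le C(2\nu/r)^d$ cells. Each projection has diameter at most $\alpha r/(2\nu\rho)$, so a bounded number of balls of radius $r$ cover it. For $2\nu<r\le1$, use a fixed cover of $Y$ by balls of radius $2\nu$. This proves the proposition. ∎

## Appendix F. Proofs of the Lower Bounds

Both constructions use the same embedding. Let $h_0,h_1,\dots,h_P$ be convex $1$-Lipschitz functions on $\mathbb R^{d_x}$ with $h_i\le h_0+r$ everywhere. Let $y_1,\dots,y_P\in Y$ have pairwise distances greater than $2r$. Then
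$$f(x,y)=\max\Big\{h_0(x),\ \max_{i\ge1}\big(h_i(x)-\operatorname{dist}(y,y_i)\big)\Big\}\tag{F.1}$$
satisfies (ii)–(iii).

A query *touches* $i$ if $\operatorname{dist}(y,y_i)\le r$. It touches at most one index. Near the query, every untouched term in (F.1) is below $h_0$, so it cannot affect a local oracle. Taking a maximal separated set gives $N(2r)\le P\le N(r)$.

### F.1. Proof of Theorem 4.5

For the upper bound, run the subgradient method to accuracy $\varepsilon/2$ at each point of an $\varepsilon/2$-net.

For the lower bound, we place a copy of the classical resisting oracle of [15] at each $y_i$. Set
$$T=\lfloor1/(25\varepsilon^2)\rfloor,\qquad\beta=T^{-1/2},\qquad\gamma=\beta/(2T).$$
Then $T\ge1/(30\varepsilon^2)$ and $5\varepsilon\le\beta\le6\varepsilon$. For permutations $\pi_i$ of $[1:T]$ and signs $\sigma_{i,k}$, define
$$h_0(x)=\Big(\max_{j\le T}|x_j|-\beta\Big)_+,\qquad h_i(x)=\max_{k\le T}\big(\sigma_{i,k}x_{\pi_i(k)}+\beta-k\gamma\big).$$
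We have $h_i\le h_0+2\beta$. Use (F.1) with $r=2\beta$, so that $P\ge N(24\varepsilon)$.

At the $k$-th query touching $i$, for $k\le T$, let $\pi_i(k)$ be an unused coordinate of largest absolute value. Choose its sign so that $\sigma_{i,k}x_{\pi_i(k)}\ge0$. At this query, every possible later piece of $h_i$ is strictly smaller than piece $k$. The answer is therefore independent of later choices.

Suppose that the algorithm makes fewer than $PT$ queries. Some index $i$ is then touched fewer than $T$ times. Complete all permutations and signs arbitrarily to obtain $f^0$. Obtain $f^1$ by replacing the last piece of this $h_i$ with $|x_{\pi_i(T)}|+\beta-T\gamma$. The bound $h_i\le h_0+2\beta$ still holds, and both functions agree with all answers.

For $f^0$, we have $\min_xf^0(x,y)=0$ for every $y$. Indeed, $f^0\ge0$. If $y$ touches an index $i'$, the unit vector with $x_{\pi_{i'}(k)}=-\beta\sigma_{i',k}$ attains zero. If $y$ touches no index, $x=0$ does.

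For $f^1$, we have $\min_xf^1(x,y_i)\ge\beta/2>2\varepsilon$. No output is within $\varepsilon$ of both max-min values. ∎

### F.2. Proof of Theorem 4.1

**The term $\varepsilon^{-2}$.** Use the preceding construction with one index and $f(x,y)=\max\{h_0(x),h_1(x)\}$. This shows that finding $v^*$ requires at least $1/(30\varepsilon^2)$ queries. If the output is a point $\hat x$, choose the last sign so that $\sigma_{1,T}\hat x_{\pi_1(T)}\ge0$. Then $v^*=0$ and $\Phi(\hat x)\ge\beta/2>\varepsilon$.

It remains to prove a lower bound of $N(48\varepsilon)/(36\varepsilon)$. We may assume $N(48\varepsilon)\ge2$, since otherwise the bound just proved is larger.

**The functions.** Now set
$$T=\lfloor1/(6\varepsilon)\rfloor,\qquad\beta=T^{-1/2},\qquad\gamma=\beta/(4T),\qquad r=2/T.$$
Then $6\varepsilon\le1/T\le12\varepsilon$, and a maximal separated set has $N(48\varepsilon)\le P\le N(\varepsilon)$.

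Let $e_1,\dots,e_T$ be pairwise orthogonal vectors, each of norm $0$ or $1$. Let $S_1,\dots,S_T\subset[1:P]$. Write
$$\xi_0=\beta,\qquad\xi_k=\langle e_k,x\rangle\quad(1\le k\le T),\qquad\xi_{T+1}=0.$$
Define convex penalties for the falls and rises of this sequence:
$$\begin{aligned}
F_k&=(\xi_{k-1}-\xi_k-\gamma)_+,&&k\in[1:T],\\
R_k&=\big(\max\{\xi_k,\gamma\}-\xi_{k-1}-2\gamma\big)_+,&&k\in[1:T+1].
\end{aligned}$$
Set
$$h_0=\beta\sum_{k=1}^{T+1}R_k,\qquad h_i=\beta\sum_{k:\,i\in S_k}F_k.$$

In each sum, $\xi_k$ occurs in at most one nondecreasing term and one nonincreasing term, both $1$-Lipschitz. Each sum is thus $1$-Lipschitz in each $\xi_k$, and hence $\sqrt T$-Lipschitz in $x$. So $h_0$ and all the $h_i$ are convex and $1$-Lipschitz.

The sequence starts at $\beta$ and ends at $0$. Its total fall therefore exceeds its total rise by exactly $\beta$. Since $(\xi_k-\xi_{k-1})_+\le R_k+2\gamma$, we get
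$$\sum_{k=1}^TF_k\le\beta+\sum_{k=1}^{T+1}(\xi_k-\xi_{k-1})_+\le\beta+2\gamma(T+1)+\sum_{k=1}^{T+1}R_k\le2\beta+\sum_{k=1}^{T+1}R_k.$$
Multiplying by $\beta$ gives the key estimate
$$h_i\le h_0+2/T\quad\text{everywhere}.\tag{F.2}$$
Thus (F.1) applies for all choices of the $e_k$ and $S_k$.

**The adversary.** Suppose that an algorithm makes at most $T\lfloor P/2\rfloor$ queries. Pad its run to this length, and divide it into $T$ rounds of $\lfloor P/2\rfloor$ queries.

During round $k$, answer using the choices from earlier rounds, with $e_l=0$ and $S_l=\emptyset$ for $l\ge k$. After the round, make two choices.

- Let $S_k$ be the set of indices not touched in round $k$. Then $|S_k|\ge P/2$.
- Let $e_k$ be a unit vector orthogonal to $e_1,\dots,e_{k-1}$ such that $|\langle e_k,x\rangle|<\gamma/2$ for all points $x$ queried so far. If $k=T$ and the algorithm outputs a point, require this for the output too.

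Such a vector exists. For $\|x\|\le1$, a uniform unit vector $e$ in an $n$-dimensional subspace satisfies $\Pr(|\langle e,x\rangle|\ge t)\le2\exp(-nt^2/2)$ [3, Lemma 2.2]. There are at most $TP$ points, and $\gamma^2/8=1/(128T^3)$. A union bound succeeds when $d_x>T+128T^3\log(2TP)$, which follows from the hypothesis on $d_x$.

Let $f^0$ be the final function. Let $f^1$ be obtained from it by setting $e_T=0$ and keeping all the $S_k$.

**Consistency.** Consider a query of round $k$. For $f^0$, for $f^1$, and for the function used in that round, we have $|\xi_l|<\gamma/2$ near the query for all $l\ge k$. In this neighborhood:

- the terms $F_l$ and $R_l$ with $l<k$ are the same for all three functions;
- $R_k=(-\xi_{k-1}-\gamma)_+$, which does not involve $e_k$;
- the terms $F_l$ and $R_l$ with $l>k$ vanish;
- $F_k$ occurs only in functions $h_i$ whose index the query does not touch.

The three functions therefore agree near the query. The algorithm receives the same answers on $f^0$ and $f^1$.

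**The values.** For $f^0$, all penalties vanish at the unit vector $\beta\sum_ke_k$. Since $f^0\ge0$, its minimax value is $0$.

For either function and every $x$, the bound $|S_k|\ge P/2$ gives
$$\Phi(x)\ge\frac1P\sum_{i=1}^Ph_i(x)\ge\frac\beta2\sum_{k=1}^TF_k\ge\frac\beta2\big(\beta-\xi_T-T\gamma\big).$$
For $f^1$, we have $\xi_T\equiv0$, so its value is at least $3/(8T)>2\varepsilon$. A value estimate thus fails on one of the two functions.

For $f^0$, an output point has $|\xi_T|<\gamma/2\le\beta/8$. Hence $\Phi(\hat x)\ge5/(16T)>\varepsilon$, and a point estimate fails too.

In both cases, more than $T\lfloor P/2\rfloor\ge N(48\varepsilon)/(36\varepsilon)$ queries are needed. Averaging the two lower bounds proves the theorem. ∎

## Appendix G. Proof of Theorem 4.4

**Upper bound.** Fix a finite subset of the unit cube on which polynomials of degree less than $s$ interpolate uniquely. Interpolation on this set is bounded in the supremum norm and reproduces these polynomials. By Taylor's theorem, its rescaling to a cube of side $\sigma$ approximates $f(x,\cdot)$ on that cube within $O(\sigma^s)$.

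Divide $Y$ into $O(\delta^{-d_y/s})$ closed cubes on which this error is at most $\delta/2$, and use them as terminal roots. To probe a cube at $x$, query its interpolation nodes, find a maximizer $y'$ of the interpolant on the cube, and return the cut at $(x,y')$. This takes $O(1)$ queries.

The cut satisfies $a\le\Phi$, has slope of norm at most $1$, and satisfies (2.2) with $r_c=0$. For a forest without internal nodes, these are the only properties of probes used in Appendices B–D. The proof of Theorem 3.4 therefore gives $O(\varepsilon^{-(d_y/s+1)}+\varepsilon^{-2})$ queries.

**Lower bound.** Take $T$, $h_0$ and $h_i$ from the main construction in Section F.2. By scaling a fixed bump function, choose $P=\Theta(T^{d_y/s})$ smooth functions $\varphi_i:Y\to[0,1]$ with disjoint closed supports. We can arrange that each attains the value $1$ at a point $y_i$ and has partial derivatives of order $s$ bounded by $T/2$. Replace (F.1) by
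$$f(x,y)=h_0(x)+\sum_{i=1}^P\varphi_i(y)\big(h_i(x)-h_0(x)\big)_+.$$

For each $y$, this is a convex combination of $h_0$ and one function $\max\{h_0,h_i\}$. It is therefore convex and $1$-Lipschitz in $x$. By (F.2), its derivatives of order $s$ in $y$ are bounded by $1$.

Say that a query touches $i$ if $y\in\operatorname{supp}\varphi_i$. A query touches at most one index, untouched indices do not affect $f$ near the query, and $\Phi=\max_{i\ge0}h_i$. The argument of Section F.2 applies unchanged and gives $\Omega(TP)=\Omega(\varepsilon^{-(d_y/s+1)})$ queries. The instances giving $\Omega(\varepsilon^{-2})$ do not depend on $y$, so they also belong to this class. ∎
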